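# Does Double Q-learning Forget Its Initialization?

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant learning rate $\alpha$, double Q-learning reaches an error of order $\sqrt\alpha$ within $\tilde O(1/\alpha)$ iterations (Zhao et al., 2021). Vanilla Q-learning also forgets its initial table within that time. We show that synchronous double Q-learning need not, and we locate a phase transition. For MDPs with $n$ states, two actions, diffuse transitions and noisy targets, the critical discount factor is exactly
$$\gamma_*=\Big(\operatorname{erf}(1)+\frac{2}{e\sqrt\pi}\Big)^{-1}=0.795\ldots$$
Below $\gamma_*$, the influence of the initialization is $o(\sqrt\alpha)$ after $\tilde O(1/\alpha)$ iterations, as $n\to\infty$ and $\alpha\to0$. Above $\gamma_*$, it can remain of order $\sqrt\alpha$ for $e^{\Omega(n)}/\alpha$ iterations. With $K$ actions, the transition occurs at $(1+o(1))\,e/(4\ln K)$. For general MDPs, no discount factor guarantees fast forgetting. For every $\gamma$ and every continuous vector field on a cube, we construct an MDP on which the estimation errors approximately follow that field for an exponentially long time.

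## 1 Introduction

Double Q-learning (van Hasselt, 2010) keeps two tables and lets each evaluate the greedy action of the other. Zhao et al. (2021) analyzed it under a constant learning rate through two nested stochastic approximation (SA) recursions. The inner SA describes the disagreement between the tables, and the outer SA describes their distance to $Q^*$. The resulting bound is a geometrically decaying term plus an error floor of order $\sqrt\alpha$.

Their argument uses only *quasi-contraction*: it compares a run with $Q^*$, and never with another run. Vanilla Q-learning has a stronger property. Two runs on the same samples approach each other by a factor $1-(1-\gamma)\alpha$ at every step. Contraction between runs underlies the steady-state theory of Q-learning, including its results on bias, averaging and extrapolation. This suggests the following question.

*Once double Q-learning has reached its error floor, has it forgotten where it started? If not, what can it do inside the floor?*

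### 1.1 Our contributions

For diffuse and noisy MDPs, we prove that both tables obey a deterministic mean-field recursion up to a small error. This gives fast forgetting below a critical discount factor (Theorem 1) and exponentially long memory above it (Theorem 2). We find the critical value exactly for two actions and asymptotically for many.

For general MDPs, we prove that the dynamics inside the floor are essentially arbitrary (Theorem 3). The construction works for every $\gamma\in(0,1)$. The MDP does not depend on $\alpha$, has at most two actions per state, and makes every policy optimal.

Table 1: Worst-case number of iterations needed to forget the initialization on the scale $\sqrt\alpha$, for large $n$ and $\alpha\le n^{-2}$.

| Algorithm | MDPs | Discount factor | Iterations |
|---|---|---|---|
| Q-learning | all | any | $\tilde O(1/\alpha)$ |
| Double Q-learning (Theorem 1) | diffuse, noisy, two actions | $\gamma<\gamma_*$ | $\tilde O(1/\alpha)$ |
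| Double Q-learning (Theorem 2) | diffuse, noisy, two actions | $\gamma>\gamma_*$ | $e^{\Omega(n)}/\alpha$ |
| Double Q-learning (Corollary 2) | at most two actions | any | $e^{\Omega(n)}/\alpha$ |

### 1.2 Related work

**Theory on double Q-learning:** Xiong et al. (2020), Zhao et al. (2021) and, for a variant, Na and Lee (2024) bound the distance to $Q^*$. Weng et al. (2020) compute the asymptotic mean-squared error when the optimal policy is unique.

The closest work is Ren et al. (2021). They study a simplified model with exogenous noise and one target shared by both tables. They show that its expected one-step operator can have several fixed points, and trace this to a partial derivative larger than one. That observation is theirs, and our function $\Psi$ in (4) is the Gaussian case of their operator. Similar non-uniqueness is known for the Boltzmann operator (Littman, 1996; Asadi and Littman, 2017).

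**Steady state under a constant learning rate:** Zhang and Xie (2024, 2026) and Zhang et al. (2024) study convergence in distribution and the stationary bias of Q-learning and other contractive SAs. Our lower bounds show that the fast convergence in distribution enjoyed by these algorithms does not extend to double Q-learning.

**Techniques:** Deriving mean-field behavior from low metric entropy follows Chatterjee and Dembo (2016) and Basak and Mukherjee (2017). The covering argument is Maurey's (Pisier, 1981). Embedding a differential equation in a recurrent network is due to Funahashi and Nakamura (1993). We build such a network out of the sampling noise of a tabular algorithm.

## 2 Preliminaries on Double Q-learning

The MDP has $n$ states, $K$ actions, $D$ state-action pairs, transition kernel $P$ and random rewards in $[0,1]$. Put $H=1/(1-\gamma)$ and $h=\alpha/2$, where $\alpha\in(0,1)$. We write $\|\cdot\|$ for the supremum norm, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $\Phi$ for the standard normal distribution function.

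**Double Q-learning:** For $i\in\{A,B\}$, let $\bar i$ be the other index. Let $\beta^A_t$ be independent fair Bernoulli coins, and let $\beta_t^B=1-\beta_t^A$. At each time $t\ge0$, every pair $(s,a)$ receives its own independent sample $(R_t,s')$, and
$$Q^i_{t+1}(s,a)=Q^i_t(s,a)+\alpha\beta^i_t\big(R_t+\gamma U^i_t(s')-Q^i_t(s,a)\big),\qquad U^i_t(s)=Q^{\bar i}_t\big(s,\arg\max_aQ^i_t(s,a)\big).\tag{1}$$
Ties go to the smallest action. The tables start in $[0,H]^D$ and therefore stay there.

**Memory:** Let $Q$ and $\tilde Q$ be two runs with the same samples and coins. We measure the influence of the initialization on the scale of the error floor:
$$\mathrm{Mem}_t=\alpha^{-1/2}\sup_{\text{initializations}}\ \max_{i,s,a}\ \mathbb E\big|Q^i_t(s,a)-\tilde Q^i_t(s,a)\big|.$$

Positive constants $C,c$ may change from line to line. They never depend on $\alpha,n,t,p$ or the initial tables.

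## 3 Double Q-learning on Diffuse MDPs

### 3.1 Characterization of the Error Dynamics

Define the scaled errors $q^i=(Q^i-Q^*)/\sqrt h$ and $u^i=(U^i-V^*)/\sqrt h$. Let $\varepsilon_t(s,a)=R_t+\gamma V^*(s')-Q^*(s,a)$, with variance $\sigma(s,a)^2$. We also use the martingale differences
$$d^i_t(s,a)=2\beta^i_t\big(\gamma u^i_t(s')-q^i_t(s,a)\big)-(\gamma Pu^i_t-q^i_t)(s,a)$$
and the filter $(\mathsf Fy)_t=h\sum_{k<t}(1-h)^{t-1-k}y_k$. Unrolling (1) gives
$$q^i=x^i+\xi^i+\rho^i,\qquad x^i_t=(1-h)^tq^i_0+\gamma(\mathsf FPu^i)_t,\quad \xi^i=\mathsf F(2h^{-1/2}\beta^i\varepsilon),\quad \rho^i=\mathsf Fd^i.\tag{2}$$
The noise $\xi^i$ does not depend on the initialization, and $\rho^i$ turns out to be small. Any memory is therefore carried by $x^i$. The variance of $\xi^i_t(s,a)$ is $v_t\sigma(s,a)^2$, where $v_t=(1-(1-h)^{2t})/(1-h/2)$.

**Assumption 1** (diffuse and noisy). *For all $s,a,s'$, we have $P(s'|s,a)\le\kappa/n$ and $\sigma(s,a)\ge\sigma_0>0$.*

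Under this assumption, constants may depend on $\gamma,K,\kappa,\sigma_0$. Nothing is assumed about the scaled action gaps $g_s=(Q^*(s,\cdot)-V^*(s))/\sqrt h$.

For $\mu\in\mathbb R^K$, let $\pi_\sigma(\mu)$ be the law of $\arg\max(\mu+Z)$, where $Z\sim\mathcal N(0,\operatorname{diag}\sigma^2)$. For tables $x,y$, set
$$\psi_v(x,y)(s)=\pi_{\sqrt v\sigma(s,\cdot)}\big(g_s+x(s,\cdot)\big)\cdot\big(g_s+y(s,\cdot)\big).$$
Finally, let $\lambda_t=(1-\frac h{4H})^t\max_i\|q^i_0\|$.

**Proposition 1.** *Suppose Assumption 1 holds, and define $\delta^i_t$ by*
$$x^i_{t+1}=(1-h)x^i_t+h\gamma\big(P\psi_{v_t}(x^i_t,x^{\bar i}_t)+\delta^i_t\big).\tag{3}$$
*For all $\eta,\tau>0$ there is $c>0$ such that $\|\delta^i_t\|_p\le\eta$ whenever $2\le p\le c\min\{n,h^{-1/2}\}$, $ht\ge\tau$ and $\lambda_t\le1$.*

When $x^A=x^B$, the recursion (3) replaces the maximum in the Bellman operator by a function $\Psi_\sigma$. We call its worst-case Lipschitz constant the *gain*:
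$$\Psi_\sigma(\mu)=\pi_\sigma(\mu)\cdot\mu,\qquad G_K=\sup_{\sigma\in(0,\infty)^K,\ \mu\in\mathbb R^K}\|\nabla\Psi_\sigma(\mu)\|_{\ell^1}.\tag{4}$$
Since $\Psi_{c\sigma}(c\mu)=c\Psi_\sigma(\mu)$, shrinking the noise does not reduce the gain.

**Proposition 2.** *We have $G_2=\operatorname{erf}(1)+2/(e\sqrt\pi)$, and $G_K=(4/e+o(1))\ln K$ as $K\to\infty$.*

### 3.2 Finite-time Analysis

**Theorem 1.** *Suppose Assumption 1 holds, and either $K=2$ and $\gamma G_2<1$, or $\gamma(G_K+2)<1$. There is $C$ with the following property. For every $\eta>0$ there is $c>0$ such that, if $n\ge1/c$ and $\alpha\le c$, then*
$$\mathrm{Mem}_t\le\eta\qquad\text{for all }t\ge C\alpha^{-1}\ln(1/\alpha).$$

**Theorem 2.** *Suppose $\gamma G_K>1$. There are $\sigma_0,c>0$ such that the following holds for every even $n\ge1/c$ and every $\alpha\le c$. Some MDP satisfying Assumption 1 with $\kappa=2$ has two initializations and a pair $(s,a)$ for which*
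$$\mathbb EQ^A_t(s,a)-\mathbb E\tilde Q^A_t(s,a)\ge c\sqrt\alpha\qquad\text{for all }t\le\alpha^{-1}\exp\big(c\min\{n,\alpha^{-1/2}\}\big).$$
*For $K=2$, each initialization can be taken with $Q^A_0=Q^B_0$.*

Theorem 2 separates the means of the two runs. Neither a different coupling nor averaging the iterates over this period removes the memory. Combining the theorems with Proposition 2 gives the threshold.

**Corollary 1.** *Under Assumption 1, worst-case memory changes from short to exponentially long at $\gamma_*=1/G_2=0.795\ldots$ when $K=2$. For general $K$, the change occurs in $[1/(G_K+2),\,1/G_K]$, and hence at $(1+o(1))\,e/(4\ln K)$.*

The two-action example is simple. Split the states into two equal groups. The action *stay* pays $\frac12\pm\frac14$ and moves to a uniform state of the same group. The action *switch* pays $\frac12-\sqrt{\alpha/8}\pm\frac14$ and moves to a uniform state of the other group. The groups have identical true values. Yet for $\gamma>\gamma_*$, a run initialized to favor one group keeps favoring it.

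**Comparison with existing results:** The bound of Zhao et al. (2021) applies to this example, so both runs lie within the error floor while they remain apart. Ren et al. (2021) exhibit several fixed points of their model at $\gamma=0.99$ and give a sufficient condition for non-uniqueness. Our results concern the actual iterates (1). They also give the threshold, a convergence theorem below it, and an exponential lifetime above it.

### 3.3 Proof Sketch of Theorems 1 and 2

**Step I: Averaging over states.** Given the coins, the noises at different states are independent, but $x_t$ depends on all of them. Diffuseness confines $x_t$ to a set of small metric entropy. A uniform law of large numbers over this set gives (3) (Appendix B).

**Step II: Contracting the nested SAs.** The outer SA in (3) has modulus $\gamma G_K$. The inner SA has modulus at most $\gamma(G_K+2)$, and at most $\gamma$ when $K=2$ (Appendix D).

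**Step III: Building two wells.** If $\gamma G_K>1$, we route each action according to the sign of the corresponding entry of $\nabla\Psi$. A difference between the two groups then reinforces itself (Appendix E).

## 4 Double Q-learning on General MDPs

### 4.1 Finite-time Analysis

We now drop Assumption 1 and allow some states to have a single action.

**Theorem 3.** *Fix $\gamma\in(0,1)$, a continuous $f:[-1,1]^d\to\mathbb R^d$ and $\eta>0$. There are $\theta,c,C>0$ such that for every $N\ge1/c$ there is an MDP with at most $CN$ states, at most two actions per state, all mean rewards equal to $1/2$, and marked states $s_1,\dots,s_d$, with the following property. Write*
$$z^i_t=\Big(\frac{Q^i_t(s_l,1)-Q^i_t(s_l,0)}{\theta\sqrt h}\Big)_{l\le d}.$$
*For every $\alpha\le N^{-2}$ and any prescribed $z^A_0,z^B_0\in[-1,1]^d$, there are initial tables realizing these values such that, with probability at least $1-e^{-cN}$,*
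$$\Big\|z^i_{t'}-z^i_t-h\sum_{k=t}^{t'-1}f(z^i_k)\Big\|\le\eta\tag{5}$$
*holds simultaneously for both $i$ and all $t\le t'\le e^{cN}/h$ such that $t'-t\le1/h$ and $z^i_t,\dots,z^i_{t'-1}\in[-1,1]^d$.*

Thus each table runs its own approximate copy of $\dot z=f(z)$, with $2/\alpha$ iterations per unit of time. The field may have many equilibria, a limit cycle or a chaotic attractor. The signs of $z^i_t$ determine the greedy actions at the marked states, so these dynamics are visible in the policy.

**Corollary 2.** *For every $\gamma\in(0,1)$ and all large $N$, there is an MDP with $O(N)$ states and at most two actions per state such that $\mathrm{Mem}_t\ge c$ for all $\alpha\le N^{-2}$ and $t\le e^{cN}/\alpha$. Moreover, from a suitable initialization, with probability at least $1-e^{-cN}$, the two tables disagree about the greedy action at a fixed state at every one of these iterations.*

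*Proof.* Take $f(z)=z-4z^3$. Within $1/8$ of $\pm1/2$, the map $z\mapsto z+hf(z)$ contracts by a factor $1-h/2$. By (5) and Gronwall's inequality, $z^i$ stays within $C\eta$ of an orbit of this map during any window of $\lfloor1/h\rfloor$ steps. For small $\eta$, a window starting within $1/8$ of $\pm1/2$ therefore stays within $1/4$ and ends within $1/8$. The first claim follows by comparing $z^A_0=1/2$ with $z^A_0=-1/2$. For the second, take $z^A_0=-z^B_0=1/2$. $\square$

### 4.2 Proof Idea of Theorem 3

The target $U^A$ is discontinuous: a tiny change in $Q^A$ can alter the selected action, and the target then jumps by an action gap of $Q^B$. We construct entries whose error is nearly zero except for rare spikes, which seldom occur in both tables at once. A small signal in one table then decides whether the spikes of the other table are passed on. Averaging $N$ such states gives an amplifier of arbitrarily large gain, which overcomes any discount factor. Transition probabilities wire these amplifiers into a recurrent network. Appendix F gives the proof.

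## 5 Discussion and Conclusion

For double Q-learning, reaching the error floor and forgetting the initialization can take exponentially different times. On diffuse MDPs, the range of discount factors that guarantees fast forgetting shrinks as the number of actions grows.

These results have limits. Theorem 1 gives entrywise forgetting up to $o(\sqrt\alpha)$, and does not assert a unique stationary law. The action gaps in Theorem 2 are of order $\sqrt\alpha$. In Theorem 3, the amplitude $\theta$ is very small and the initial tables are specially chosen. The exact threshold for fixed $K\ge3$ and the case of asynchronous sampling remain open.

# Supplementary Materials

## A Auxiliary Lemmas

For a table or a pair of tables $y$, let $|y|(s)$ be the largest absolute entry at state $s$. Let $\langle\cdot\rangle$ be the average over states. We write $\mathbb E_\beta$ and $\mathbb P_\beta$ for conditioning on all the coins.

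Given the coins, the processes $\xi^i(s,a)$ are centered and independent over $(i,s,a)$, because the two tables use disjoint sets of times. By Hoeffding's lemma, each $\xi^i_t(s,a)$ is conditionally sub-Gaussian with constant $C$. We use two standard facts.

**(F1)** Martingale differences satisfy $\|\sum_ky_k\|_p^2\le(p-1)\sum_k\|y_k\|_p^2$ for $p\ge2$ (Rio, 2009). Hence, for scalar martingale differences, the bound $\|y_t\|_p\le a+b\lambda_t$ for all $t$ implies $\|(\mathsf Fy)_t\|_p\le C\sqrt{ph}\,(a+b\lambda_t)$.

**(F2)** Consider $J$ weighted sums, each of $n$ independent centered variables with sub-Gaussian constant $L$ and weights at most $\kappa/n$ in absolute value. Their largest absolute value has $L^p$ norm at most $C\kappa L\sqrt{(p+\ln J)/n}$ (Vershynin, 2018, Chapter 2). We always apply this given the coins.

The first lemma is an $L^p$ version of the nested argument of Zhao et al. (2021).

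**Lemma 1.** *Let $p\ge2$.*

*(a) If $p\ge\ln D$, then $\|q^i_t\|_p\le C(\sqrt p+\lambda_t)$, with $C$ depending only on $\gamma$. Here the initial tables may be random and independent of later samples, with $\|q^i_0\|_p$ used in $\lambda_t$.*

*(b) If Assumption 1 holds and $p\le\min\{n,h^{-1/2}\}$, then*
$$\|x^i_t\|_p+\|\langle|q^i_t|\rangle\|_p+\|\langle|u^i_t|\rangle\|_p\le C(1+\lambda_t),\qquad\|\rho^i_t(s,a)\|_p\le Cp\sqrt h\,(1+\lambda_t).$$

*Proof.* Let $a^i$ be the greedy actions at a state. Then $U^A-U^B\le Q^B(a^B)-Q^A(a^B)$ and $U^A=\max Q^A+(Q^B-Q^A)(a^A)$. By symmetry,
$$|u^A-u^B|\le|q^A-q^B|,\qquad|u^i|\le|q^i|+|q^A-q^B|.\tag{6}$$
Put $\nu_t=\|x^A_t-x^B_t\|$, $r_t=\max_i\|x^i_t\|$ and $\omega_t=\max_i\big\|P|\xi^i_t+\rho^i_t|\big\|$. By (2) and (6),
$$\nu_{t+1}\le(1-h/H)\nu_t+2h\omega_t,\qquad r_{t+1}\le(1-h/H)r_t+h\nu_t+3h\omega_t.$$
So $Y=r+2H\nu$ satisfies
$$Y_{t+1}\le\big(1-\tfrac h{2H}\big)Y_t+7Hh\,\omega_t.\tag{7}$$

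Since $|\varepsilon|\le H$ and $|d^i|\le6H/\sqrt h$, (F1) bounds every entry of $\xi^i$ and $\rho^i$ by $C\sqrt p$ in $L^p$. It follows that $\|\omega_t\|_p\le C\sqrt p$. In case (a) this uses $D^{1/p}\le e$, and in case (b) it uses $P|y|\le\kappa\langle|y|\rangle$. Now (7) gives $\|x^i_t\|_p\le C(\sqrt p+\lambda_t)$, which proves (a).

In both cases the same bound holds for every entry of $q^i,u^i,d^i$. Applying (F1) again gives the bound on $\rho^i$. In case (b), (F2) gives $\|\langle|\xi^i_t|\rangle\|_p\le C$, so in fact $\|\omega_t\|_p\le C(1+\lambda_t)$. A second use of (7), followed by (2) and (6), finishes the proof. $\square$

**Lemma 2.** *Let $X$ be a vector of fixed dimension whose entries have the form $(\mathsf F^l\xi^i(s,a))_t$ with $l\le2$. Let $Z$ be centered Gaussian with the same covariance. For $2\le p\le1/h$,*
$$\Big\|\sup_{f\ 1\text{-Lipschitz}}|\mathbb E_\beta f(X)-\mathbb Ef(Z)|\Big\|_p\le C(ph)^{1/6}.$$

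*Proof.* Given the coins, $X$ is a sum over $k<t$ of independent centered vectors of norm at most $b_k=C\sqrt h\,e^{-h(t-k)/2}$. Mollify $f$ at scale $r$ and replace the summands one at a time by Gaussians with the same conditional covariance. By Taylor's theorem, the total error is at most $C(r+r^{-2}\sum_kb_k^3)$. For $r=h^{1/6}$ this is at most $Ch^{1/6}$.

The conditional covariance is a sum of independent matrices of norm at most $Cb_k^2$. It is therefore within $C\sqrt{ph}$ of its mean in $L^p$. Finally, Gaussians with covariances $\Sigma,\Sigma'$ can be coupled at mean distance $C\|\Sigma-\Sigma'\|^{1/2}$. $\square$

The next lemma handles the discontinuity of the target. Fix $g\in\mathbb R^K$. For $z=(x,y)\in\mathbb R^{2K}$, let $\Gamma(z)=(g+y)_{\arg\max(g+x)}$. With $g=g_s$, we have $u^i(s)=\Gamma(q^i(s,\cdot),q^{\bar i}(s,\cdot))$. Put $w_{ab}=(g+x)_a-(g+x)_b$, and define $w'_{ab}$ likewise from $y$. For $L\ge6$, let
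$$\Theta(z)=\sum_{a<b}\big(|w'_{ab}-w_{ab}|-\tfrac L4|w_{ab}|\big)^+,\qquad\Gamma_L(z)=\sup_{z'}\{\Gamma(z')-L\|z-z'\|\}.$$

**Lemma 3.** *Uniformly in $g$, the functions $\Theta$ and $\Gamma_L$ are $CL$-Lipschitz, and*
$$|\Gamma(z')-\Gamma(z)|\le L\|z-z'\|+\Theta(z),\qquad0\le\Gamma_L-\Gamma\le\Theta.$$
*Let $Z$ be centered Gaussian. If at $z+Z$ each $w_{ab}$ has variance at least $\varsigma^2$ given $w'_{ab}-w_{ab}$, then $\mathbb E\Theta(z+Z)\le C(\|z\|^2+\mathbb E\|Z\|^2)/(L\varsigma)$.*

*Proof.* If $z$ and $z'$ select the same action, then $|\Gamma(z')-\Gamma(z)|\le\|z-z'\|$. Suppose they select $a\ne b$, and evaluate $w,w'$ at $z$. Then $\|z-z'\|\ge|w_{ab}|/2$ and $|\Gamma(z')-\Gamma(z)|\le|w'_{ab}|+\|z-z'\|$. Hence
$$|\Gamma(z')-\Gamma(z)|-L\|z-z'\|\le|w'_{ab}-w_{ab}|-\tfrac{L-3}2|w_{ab}|\le\Theta(z).$$
This proves both inequalities, and the Lipschitz bounds follow from the definitions. For the last claim, condition on $r=w'_{ab}-w_{ab}$. Use $|r|\le4\|z+Z\|$, the bound $1/\varsigma$ on the conditional density, and $\int(|r|-L|w|/4)^+dw=4r^2/L$. $\square$

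**Lemma 4.** *Let $Y_t\ge0$ with $\|Y_t\|_p\le\eta$ for all $t$, and let $\vartheta\in(0,1]$. With probability at least $1-2e^{-p/2}$,*
$$h\sum_{k<t}(1-\vartheta h)^{t-1-k}Y_k\le15\eta/\vartheta\qquad\text{for all }t\le e^{p/2}/h.$$

*Proof.* Divide time into blocks of length $\lceil1/h\rceil$. By Markov's inequality, $h\sum Y_k$ over one block exceeds $5\eta$ with probability at most $e^{-p}$. Take a union bound over $\lceil e^{p/2}\rceil$ blocks and sum the geometric weights. $\square$

## B Proof of Proposition 1

Write $x_t=(x^i_t,x^{\bar i}_t)$, and likewise $\xi_t$ and $q_t$.

**Step I: Covering the possible values of $x_t$.** By (2), $x^i_t=(1-h)^tq^i_0+Pb^i$ with $b^i=\gamma(\mathsf Fu^i)_t$. By Lemma 1(b), $\Xi=\max_i\langle|b^i|\rangle$ satisfies $\|\Xi\|_{2p}\le C$.

Fix an integer $M$. If $\langle|b|\rangle\le M$, then $Pb$ is a convex combination of $0$ and the $2n$ tables $\pm MnP(s'|\cdot,\cdot)$, each bounded by $\kappa M$. The mean $y$ of $M^4$ independent draws from this combination satisfies $\mathbb E\langle|y-Pb|\rangle\le C/M$. If $\langle|b^i|\rangle>M$, rescaling $b^i$ to have $\langle|b^i|\rangle=M$ changes $Pb^i$ by at most $\kappa\Xi^2/M$.

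So there is a deterministic set $\mathcal Y$ of at most $(2n+1)^{2M^4}$ pairs of tables with
$$\Big\|\min_{y\in\mathcal Y}\langle|x_t-y|\rangle\Big\|_p\le C/M.$$

**Step II: Averaging Lipschitz functions.** Let $f=(f_s)$ be a family of $CL$-Lipschitz functions on $\mathbb R^{2K}$, applied state by state. Let $Z$ be an independent Gaussian with the covariance of $\xi_t$. Its entries are independent, with variances $v_t\sigma(s,a)^2$. Define
$$\mathcal E(y)=\big\|P[f(y+\xi_t)-\mathbb E_Zf(y+Z)]\big\|.$$
Then $|\mathcal E(y)-\mathcal E(y')|\le CL\langle|y-y'|\rangle$. Apply (F2) to all rows of $P$ and all $y\in\mathcal Y$, and apply Lemma 2 to the conditional means. Using Step I for $x_t$ and Lemma 1(b) for $\rho$, we obtain
$$\big\|P[f(q_t)-\mathbb E_Zf(x_t+Z)]\big\|_p\le CL\Big(\frac1M+\sqrt{\frac{p+M^4\ln(2n+1)}n}+(ph)^{1/6}+p\sqrt h\Big).\tag{8}$$

**Step III: Removing the smoothing.** We have $\delta^i_t=P[\Gamma(q_t)-\mathbb E_Z\Gamma(x_t+Z)]$. Apply (8) to $\Gamma_L$ and to $\Theta$. By Lemma 3, $\|\delta^i_t\|_p$ is at most twice the right side of (8), plus
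$$C\,\frac{1+\|x_t\|_{2p}^2}{L\sigma_0\sqrt{v_t}}.$$
Here $\|x_t\|_{2p}\le C$ and $v_t\ge1-e^{-2\tau}$. Choose $L$ large, then $M$ large, then $c$ small, noting that $n\ge2/c$. $\square$

## C Proof of Proposition 2

**Step I: Two actions.** With $w=\mu_1-\mu_0$ and $\varsigma^2=\sigma_0^2+\sigma_1^2$ for the two noise levels, $\Psi=\mu_0+w\Phi(w/\varsigma)$. Its gradient is $(1-k(b),k(b))$, where $b=w/\varsigma$ and $k(b)=\Phi(b)+b\Phi'(b)$. Since $k'(b)=(2-b^2)\Phi'(b)$ and $k(-b)=1-k(b)$, we get $G_2=2k(\sqrt2)-1$. This is the stated value.

**Step II: Upper bound.** Let $F_a$ be the distribution function of $\mu_a+Z_a$. Let $W_{ab}=\int F_a'F_b'\prod_{c\ne a,b}F_c\,dy$. Differentiating $\pi_b=\int F_b'\prod_{c\ne b}F_c\,dy$ and using $\sum_b\pi_b=1$ gives
$$\partial_a\Psi=\pi_a+\sum_{b\ne a}W_{ab}(\mu_a-\mu_b).$$
These derivatives sum to one. If $I$ indexes the positive ones, then
$$\|\nabla\Psi\|_{\ell^1}\le1+2\sum_{a\in I,\,b\notin I}W_{ab}(\mu_a-\mu_b).$$
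Inside the integral, use $\mu_a-\mu_b\le(y-\mu_b)^++(\mu_a-y)^+$. With $z_a=(y-\mu_a)/\sigma_a$, $r=\Phi'/\Phi$ and $F_I=\prod_{a\in I}F_a$, the last sum is at most
$$\int F_{I^c}\sum_{b\notin I}z_b^+r(z_b)\,dF_I+\int F_I\sum_{a\in I}z_a^-r(z_a)\,dF_{I^c}.\tag{9}$$

For $z\ge0$, the standard tail bounds give $z\Phi'(z)\le(1+z^2)\Phi(-z)\le2\Phi(-z)\ln(1/\Phi(-z))$. Put $\ell=-\ln\Phi(z)$. Then $|z|r(z)\le2\ell$ for $z<0$. For $z>0$,
$$zr(z)\le2(\ell+\ell^2)\ln(2/\ell)\le2\ell\ln(1/\ell)+C\ell.$$
In each integrand of (9), let $S$ be the sum of $\ell$ over the contributing indices. The second integrand is at most $2Se^{-S}\le1$. By Jensen's inequality, the first is at most $e^{-S}(2S\ln(K/S)+CS)\le(2/e)\ln K+C$. Hence $G_K\le(4/e)\ln K+C$.

**Step III: Lower bound.** Take $\sigma=(\epsilon,1,\dots,1)$ and $\mu=(b+r,-r,\dots,-r)$. As $\epsilon\to0$, $\Psi$ tends to $-r+(b+2r)\Phi(b+2r)^{K-1}$, which must therefore be $G_K$-Lipschitz in $r$. Differentiating at $r=0$ gives
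$$G_K\ge2(K-1)\,b\,\Phi'(b)\,\Phi(b)^{K-2}-1.$$
Choose $\Phi(b)=1-1/K$. Then $\Phi'(b)\ge b/K$ and $b^2\sim2\ln K$, so $G_K\ge(4/e-o(1))\ln K$. $\square$

## D Proof of Theorem 1

**Step I: Moduli of the two SAs.** The definitions give
$$\|\psi_v(x,y)-\psi_v(x,x)\|\le\|x-y\|,\qquad\|\psi_v(x,x)-\psi_v(y,y)\|\le G_K\|x-y\|.\tag{10}$$
Hence $\|\psi_v(x,y)-\psi_v(y,x)\|\le G'\|x-y\|$ with $G'=G_K+2$.

For $K=2$ we can take $G'=1$. Fix a state. Let $a$ and $b$ be the entry at action $1$ minus the entry at action $0$, for $g+x$ and $g+y$ respectively. Let $F$ be the centered Gaussian distribution function of the corresponding noise difference. Then
$$\psi_v(x,y)-\psi_v(y,x)=(y-x)_0+bF(a)-aF(b)=(1-\vartheta)(y-x)_0+\vartheta(y-x)_1.$$
Here $\vartheta$ is the value at $0$ of the line through $(a,F(a))$ and $(b,F(b))$, and any $\vartheta$ works if $a=b$. If $ab\le0$, then $\vartheta$ lies between $F(a)$ and $F(b)$. If $a,b>0$, concavity and monotonicity give $F(0)\le\vartheta\le1$. The case $a,b<0$ is symmetric. So $\vartheta\in[0,1]$.

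**Step II: Combining the two SAs.** Under either hypothesis, $\gamma G'<1$ and $\gamma G_K<1$. After $t_1=\lceil4Hh^{-1}\ln(H/\sqrt h)\rceil$ steps, $\lambda_t\le1$ and $ht\ge1$ for every initialization. Apply Proposition 1 to both runs, with $p=2$ and accuracy $\eta'$. Put
$$\nu_t=\mathbb E\|x^A_t-x^B_t\|+\mathbb E\|\tilde x^A_t-\tilde x^B_t\|,\qquad r_t=\max_i\mathbb E\|x^i_t-\tilde x^i_t\|.$$
For $t\ge t_1$, (3) and Step I give
$$\nu_{t+1}\le\big(1-h(1-\gamma G')\big)\nu_t+4h\eta',\qquad r_{t+1}\le\big(1-h(1-\gamma G_K)\big)r_t+h\nu_t+2h\eta'.$$
Both quantities are at most $C$ at time $t_1$, by Lemma 1(b). After a further $Ch^{-1}\ln(1/h)$ steps, $r_t\le C\eta'+h$. The two runs share the same $\xi$, and their $\rho$ terms are $O(\sqrt h)$. So $\mathrm{Mem}_t\le C(\eta'+\sqrt h)$, which is at most $\eta$ for small $\eta'$ and $c$. $\square$

## E Proof of Theorem 2

**Step I: The MDP.** Choose $\sigma$, $\mu$ and $\chi\in\{\pm1\}^K$ with $\gamma\nabla\Psi_\sigma(\mu)\cdot\chi>1$. The vector $\chi$ is not constant, because the entries of the gradient sum to one. Hence $r\mapsto\pi_\sigma(\mu+r\chi)\cdot\chi$ is strictly increasing. After a small perturbation we may assume $\pi_\sigma(\mu)\cdot\chi\ne0$, and we let $\iota$ be its sign. For $K=2$, the maximizer in Appendix C has $\iota=1$. By scaling and shifting, assume $\sigma_a\le1/4$ and $\max\mu=0$.

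Split the states into equal groups $S_+$ and $S_-$. From $S_\pm$, action $a$ moves to a uniform state of $S_{\pm\chi_a}$. Its reward is $\frac12+\sqrt h\mu_a$ plus $\sigma_a$ times an independent fair sign. Then $V^*\equiv H/2$, $g_s=\mu$ and $\sigma(s,a)=\sigma_a$. On $S_\pm$, initialize $q^A_0=\pm\chi$ and $q^B_0=\pm\iota\chi$, so that $\lambda_t\le1$. The second run uses the initialization with the groups exchanged.

**Step II: A planar recursion.** On $S_\pm$ we can write $x^A=y^A\mathbf 1\pm w^A\chi$ and $x^B=y^B\mathbf 1\pm\iota w^B\chi$, for scalars $y^i,w^i$ with $w^i_0=1$. With $\pi^\pm=\pi_{\sqrt v\sigma}(\mu\pm w\chi)$, define
$$o_v(w)=\tfrac12(\pi^+-\pi^-)\cdot\mu,\qquad e_v(w)=\tfrac\iota2(\pi^++\pi^-)\cdot\chi,\qquad f_v(w,w')=-w+\gamma o_v(w)+\gamma e_v(w)w'.$$
The function $o_v$ is odd and $e_v$ is even. Both are $C/\sqrt v$-Lipschitz, with $|o_v|\le C$ and $|e_v|\le1$. Writing $\delta_t=\max_i\|\delta^i_t\|$, equation (3) gives
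$$\big|w^i_{t+1}-w^i_t-hf_{v_t}(w^i_t,w^{\bar i}_t)\big|\le h\delta_t.\tag{11}$$
We have $e_1(0)>0$ and $o_1'(0)+e_1(0)\ge\nabla\Psi_\sigma(\mu)\cdot\chi>1/\gamma$. By smoothness, there are $\epsilon_1,\vartheta\in(0,1)$ such that
$$e_v(w)\ge0\quad\text{and}\quad f_v(w,w)\ge\vartheta w\qquad\text{whenever }|v-1|\le\epsilon_1,\ 0\le w\le\epsilon_1.\tag{12}$$
Fix $T$ so that, for small $h$, $|v_t-1|\le\epsilon_1$ whenever $t\ge t_1=\lceil T/h\rceil$. Let $p=c\min\{n,h^{-1/2}\}$, with $c$ from Proposition 1 for small $\eta,\tau$ chosen below.

**Step III: The initial phase.** Let $\bar w_0=1$ and $\bar w_{t+1}=\bar w_t+hf_{v_t}(\bar w_t,\bar w_t)$. Then $|\bar w_t|\le C$ and $\bar w_1=1-O(h)$. For $t\ge1$ we have $|f_{v_t}(w,w)|\le C|w|/\sqrt{v_t}$. Since $v_t\ge1-e^{-2ht}$, we also have $h/\sqrt{v_t}\le C\sqrt h$ and $\sum_{t=1}^{t_1}h/\sqrt{v_t}\le C$. Hence $\bar w_t\ge2\epsilon$ for $t\le t_1$, for some constant $\epsilon\in(0,\epsilon_1]$.

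Moreover, $|f_v(w,w')-f_v(\bar w_t,\bar w_t)|\le Cv^{-1/2}\max\{|w-\bar w_t|,|w'-\bar w_t|\}$. By (11) and Gronwall's inequality,
$$\max_{i,\ t\le t_1}|w^i_t-\bar w_t|\le Ch\sum_{t<t_1}\delta_t.$$
Lemma 1(b) and the bound $\|\psi_v(x,y)\|\le\|\mu\|+\|y\|$ give $\|\delta_t\|_p\le C$ at all times. Proposition 1 gives $\|\delta_t\|_p\le2\eta$ for $ht\ge\tau$. So the right side has $L^p$ norm at most $C(\tau+h+\eta)$. For small $\tau,h,\eta$, with probability at least $1-e^{-p}$, both $w^i_t$ are at least $\epsilon$ up to time $t_1$.

**Step IV: Staying in the well.** Let $m_t=\min\{w^A_t,w^B_t,\epsilon\}$ for $t\ge t_1$. Since $|w^i_t|\le H/\sqrt h$ always, the map $w\mapsto w+hf_{v_t}(w,w^{\bar i}_t)$ is increasing for small $h$. While $m_t\ge\epsilon/2$, (11) and (12) give
$$w^i_{t+1}\ge m_t+hf_{v_t}(m_t,w^{\bar i}_t)-h\delta_t\ge(1+\vartheta h)m_t-h\delta_t.$$
Because $m_t\ge\epsilon-m_t$, it follows that
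$$\epsilon-m_{t+1}\le(1-\vartheta h)(\epsilon-m_t)+h\delta_t.$$
Take $\eta\le\vartheta\epsilon/60$ and apply Lemma 4 from time $t_1$. With probability at least $1-3e^{-p/2}$, we have $w^A_t\ge\epsilon/2$ for all $t\le e^{p/2}/h$.

**Step V: The means.** Since $\|w^A_t\|_2\le C$, we get $\mathbb Ew^A_t\ge\epsilon/4$ at these times once $p$ is large. Take $s_\pm\in S_\pm$ and an action with $\chi_a=1$. The terms $\xi$ and $\rho$ are centered, and exchanging the groups is a symmetry of the MDP. Therefore
$$\mathbb EQ^A_t(s_+,a)-\mathbb E\tilde Q^A_t(s_+,a)=\mathbb E\big[Q^A_t(s_+,a)-Q^A_t(s_-,a)\big]=2\sqrt h\,\mathbb Ew^A_t\ge\epsilon\sqrt h/2.\qquad\square$$

## F Proof of Theorem 3

**Step I: The MDP.** Extend $f$ continuously to $[-2,2]^d$, and let $\operatorname{sat}(y)=\max\{-1,\min\{1,y\}\}$. Linear combinations of a continuous sigmoid composed with affine maps are dense in the continuous functions on a cube (Cybenko, 1989). So there are finitely many $a_k\in\mathbb R^d$ and affine maps $\varphi_k$ with
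$$\Big\|z+f(z)-\sum_ka_k\operatorname{sat}(\varphi_k(z))\Big\|\le\eta/4\qquad\text{on }[-2,2]^d.\tag{13}$$
For a large parameter $b$, set
$$c_0=-\frac{3\gamma^2}{4\sqrt{\pi(4+3\gamma^2)}},\qquad\ell=\gamma|c_0|,\qquad m=\frac{\gamma\ell}2\Phi(-b),\qquad\theta=m^{3/2}.$$
In this appendix, $C$ may depend on $\gamma$ and on (13), but not on $b$. The index $j$ runs over $1,\dots,N$, and $\langle\cdot\rangle$ now averages over $j$.

The states are listed below. Every reward is $1/2$ plus the indicated noise, which has an independent fair sign. Unassigned transition probability goes to the sink.

| State | Action 0 leads to | Action 1 leads to | Reward noise |
|---|---|---|---|
| sink | sink | (absent) | none |
| source $j$ | sink | (absent) | $\pm1/2$ |
| relay $j$ | source $j$ | (absent) | none |
| battery $j$ | relay $j$ | source $j$ | none |
| spiker $j$ | sink | a uniform battery | $\pm\ell/b$ on action 1 |
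| switch $(k,j)$ | $\Lambda_\varphi^-$, and spiker $j$ with probability $1/2$ | $\Lambda^+_\varphi$ | none |
| marked state $s_l$ | $\Lambda^-_\varphi$ | $\Lambda^+_\varphi$ | none |

At switch $(k,j)$ we use $\varphi=\varphi_k+2j/N-1$, and at $s_l$ we use $\varphi(z)=z_l$. For $\varphi(z)=\omega\cdot z+\omega_0$, the measures $\Lambda^\pm_\varphi$ are the positive and negative parts of
$$\Lambda_\varphi=\frac\theta\gamma\Big(\frac2m\sum_k(\omega\cdot a_k)\operatorname{Unif}\{\text{switch }(k,j)\}_j+\frac{\omega_0+\sum_k\omega\cdot a_k}{c_0}\operatorname{Unif}\{\text{battery }j\}_j\Big).$$
Their mass is at most $C\sqrt m$, so the MDP is well defined for large $b$. It does not depend on $\alpha$. We have $Q^*\equiv H/2$, and $\xi$ vanishes except at pairs with reward noise.

For the noise $\xi^i_j$ at action 1 of spiker $j$, define
$$\zeta^i_j=\tfrac\gamma2\,\mathsf F\big[(\xi^{\bar i}_j-\ell)\mathbb 1\{\xi^i_j>\ell\}\big].$$

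**Step II: A warm start.** Start both tables at $Q^*$ and run until $t_0=\lceil N/h\rceil$. The sink keeps $q=0$. At time $t_0$, overwrite the entries of switches and marked states as follows. Action 1 gets $q^i=\theta\varphi(z^i_0)$. Action 0 gets $q^i=\zeta^i_{j,t_0}$ at a switch and $q^i=0$ at a marked state. The new tables lie in $[0,H]^D$ for large $b$ and $N$, since $\sqrt h|\xi^i_j|\le2\ell/b$.

We prove (5) for the continuation, with time counted from $t_0$. By the Markov property, some deterministic value of the tables at $t_0$ then succeeds with at least the same probability.

Let $p=cN$. With $b$ fixed, call a sequence $Y_t$ *negligible* if $\sup_t\|Y_t\|_p=O(\sqrt N)$ and, for every $\tau>0$,
$$\lim_{c\to0}\ \limsup_{N\to\infty}\ \sup_{\alpha\le N^{-2},\ z^A_0,\,z^B_0}\ \sup_{ht\ge\tau N}\|Y_t\|_p=0.$$
We write $\mathsf o$ for any such sequence, extending by zero those defined only from $t_0$ onward. Sums of negligible sequences are negligible. So is $\mathsf F\mathsf o$, because at times $ht\ge\tau N$ the terms with $hk<\tau N/2$ have total weight $O(e^{-\tau N/2})$.

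Apply Lemma 1(a) before and after $t_0$. It gives $\|q^i_t\|_p\le C\sqrt p$ at all times. By (F1), every entry of $\rho$ has $L^p$ norm at most $Cp\sqrt h\le Cc$, and is thus negligible. For overwritten entries, the decomposition (2) is restarted at $t_0$. The errors in Lemma 2, and in (F2) with $J\le N^2$, are negligible as well.

**Step III: Batteries supply a constant.** Up to negligible errors, the entries of $q^i$ at battery $j$ are $\gamma^2\mathsf F^2\xi^i$ and $\gamma\mathsf F\xi^{\bar i}$, where $\xi$ here is the noise of source $j$. Call the resulting vector of four entries $\hat q_j$.

As $h\to0$ and $ht\to\infty$, Riemann sums give
$$\operatorname{Cov}(\mathsf F^l\xi^i,\mathsf F^{l'}\xi^i)\to\frac12\int_0^\infty\frac{y^{l+l'}e^{-2y}}{l!\,l'!}\,dy.$$
For $l,l'\in\{1,2\}$ this is the matrix $\frac1{32}\begin{pmatrix}4&3\\3&3\end{pmatrix}$. The noises of the two tables are uncorrelated. In the Gaussian limit $Z$ of $\hat q_j$, the action gaps $w,w'$ of the two tables therefore have variance $\gamma^2(4+3\gamma^2)/32$ and correlation $-6\gamma/(4+3\gamma^2)\in(-1,0)$. Hence
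$$\mathbb E\Gamma(Z)=\mathbb E[w'\mathbb 1\{w>0\}]=\frac{\operatorname{Cov}(w,w')}{\sqrt{2\pi\operatorname{Var}w}}=c_0.$$

By Lemma 3, $|u^i(\text{battery }j)-\Gamma_L(\hat q_j)|\le2\Theta(\hat q_j)+L\mathsf o$ and $\mathbb E\Theta(Z)\le C/L$. Average over $j$ using (F2) and Lemma 2. Since $L$ is arbitrary,
$$\langle u^i(\text{battery }j)\rangle=c_0+\mathsf o.\tag{14}$$

**Step IV: Spikes rarely coincide.** By (14), the entries of $q^i$ at spiker $j$ are $0$ and $\xi^i_j-\ell+\mathsf o$. The same use of Lemma 3 gives
$$\big\langle\big|u^i(\text{spiker }j)-(\xi^{\bar i}_j-\ell)\mathbb 1\{\xi^i_j>\ell\}\big|\big\rangle=\mathsf o.\tag{15}$$
We claim that, simultaneously for all intervals $I\subseteq\{1,\dots,N\}$,
$$\frac1N\sum_{j\in I}\zeta^{\bar i}_j=-\frac{m|I|}N+\mathsf o,\qquad\frac1N\sum_{j\in I}|\zeta^{\bar i}_j|\le\frac{2m|I|}N+\mathsf o,\qquad\big\langle|\zeta^{\bar i}_j|\mathbb 1\{|\zeta^i_j|>m^2\}\big\rangle\le\frac{Cm}{\sqrt b}+\mathsf o.\tag{16}$$

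Given the coins, the summands are independent and sub-Gaussian. By (F2), it suffices to estimate their conditional means. Drop the index $j$, and let $\Pi=\frac{\gamma\ell}2\mathsf F[\mathbb P_\beta(\xi^{\bar i}>\ell)]$. Lemma 2, applied to Lipschitz approximations of the indicator, gives $\Pi=m+\mathsf o$.

The processes $\xi^A,\xi^B$ are conditionally independent and centered, so $\mathbb E_\beta\zeta^{\bar i}=-\Pi$. This is the first claim. Next, $\mathbb E_\beta(\xi^i_t-\ell)^2\le4\ell^2$. For any event $E$ determined by $\xi^i$, independence and Cauchy–Schwarz therefore give
$$\mathbb E_\beta\big[|\zeta^{\bar i}_t|\mathbb 1_E\big]\le2\Pi_t\sqrt{\mathbb P_\beta(E)}.\tag{17}$$
Taking $E$ to be the whole space proves the second claim.

For the third, let $E$ be the event that $\xi^i$ exceeds $\ell$ during the $b^3/h$ steps before $t$. Given the coins, $(1-h)^{-t}\xi^i_t$ is a martingale, and $\mathbb E_\beta(\xi^i_t)^4\le C(\ell/b)^4$. Doob's inequality on each of at most $b^3+1$ blocks of length $\lceil1/h\rceil$ gives $\mathbb P_\beta(E)\le C/b$. By (17), the event $E$ contributes at most $C\Pi_t/\sqrt b$.

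Outside $E$, only older terms enter $\zeta^i_t$, so $\mathbb E_\beta[(\zeta^i_t)^2\mathbb 1_{E^c}]\le Ce^{-2b^3}$. The contribution of $E^c$ is then at most
$$m^{-2}\,\mathbb E_\beta\big[|\zeta^{\bar i}_t\zeta^i_t|\mathbb 1_{E^c}\big]\le Ce^{-b^3}/m^2.$$
This is at most $Cm/\sqrt b$, because $m\ge e^{-b^2}/C$. So (16) holds.

**Step V: Switches compute $\operatorname{sat}$.** Let $T^i_k=1+\frac2m\langle u^i(\text{switch }(k,j))\rangle$ and $T^*=\max_{i,k}|T^i_k|$. For $t\ge t_0$, define
$$\hat z^i_{t+1}=(1-h)\hat z^i_t+h\sum_ka_kT^i_{k,t},\qquad W_{t+1}=(1-h)W_t+h(1+T^*_t),\tag{18}$$
with $\hat z^i_{t_0}=z^i_0$ and $W_{t_0}=1$. By (14) and the definition of $\Lambda_\varphi$, uniformly over the maps $\varphi$ in use,
$$\gamma\Lambda_\varphi u^i=\theta\varphi\Big(\sum_ka_kT^i_k\Big)+\mathsf o,\qquad|\gamma\Lambda^\pm_\varphi u^i|\le C\theta(1+T^*)+\mathsf o.\tag{19}$$

Insert (15) and (19) into (2), restarted at $t_0$. We obtain $\Delta_j\ge0$ with $\langle\Delta_j\rangle=\mathsf o$ such that, at switch $(k,j)$ and for both $i$,
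$$\big|q^i(1)-q^i(0)-\theta\varphi(\hat z^i)+\zeta^i_j\big|\le\Delta_j,\qquad\max\{|q^i(1)|,\,|q^i(0)-\zeta^i_j|\}\le C\theta W+\Delta_j.$$
Thus $u^i$ is within $C\theta W+\Delta_j$ of $\zeta^{\bar i}_j\mathbb 1\{\text{table }i\text{ selects action }0\}$. Table $i$ selects action 0 exactly when $\varphi(\hat z^i)<0$, except possibly in three cases. We bound the contribution of each case to $\langle|\zeta^{\bar i}_j|\rangle$.

- The indices with $|\theta\varphi(\hat z^i)|\le2m^2$ form an interval of at most $2\sqrt mN+1$ elements. By (16), they contribute at most $Cm^{3/2}+\mathsf o$.
- The indices with $|\zeta^i_j|>m^2$ contribute at most $Cm/\sqrt b+\mathsf o$, again by (16).
- For any $M$, the indices with $\Delta_j>m^2$ contribute at most $M\langle\Delta_j\rangle/m^2+\langle(|\zeta^{\bar i}_j|-M)^+\rangle\le C/M+\mathsf o$. Since $M$ is arbitrary, this contribution is negligible.

The indices with $\varphi_k(\hat z^i)+2j/N-1<0$ form an interval of $\frac N2\big(1-\operatorname{sat}(\varphi_k(\hat z^i))\big)+O(1)$ elements. The first estimate in (16) now yields
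$$Y_t:=\max_{i,k}\big|T^i_{k,t}-\operatorname{sat}(\varphi_k(\hat z^i_t))\big|\le C\sqrt m\,W_t+C/\sqrt b+\mathsf o.$$
Take $b$ large enough that $C\sqrt m\le1/2$. Since $T^*\le1+Y$, induction in (18) gives $\|W_t\|_p\le C$ for small $c$ and large $N$. Given $\eta'>0$, we can therefore choose $b$ large, then $c$ small, so that for all large $N$,
$$\|Y_t\|_p\le\eta'\qquad\text{for all }t\ge t_0.\tag{20}$$

**Step VI: Overall bound.** By (2) and (19), $\theta(z^i-\hat z^i)$ equals a filtered negligible sequence plus a difference of entries of $\rho$. For small $c$, Lemma 4 bounds the first term by $\theta\eta'$ throughout the next $e^{p/2}/h$ steps, except with probability $2e^{-p/2}$.

For the second term, decrease $c$ so that $Cp\sqrt h\le\theta\eta'/e$. Markov's inequality gives
$$\mathbb P\big(|\rho^i_t(s_l,a)|>\theta\eta'\big)\le\Big(\frac{Cp\sqrt h}{\theta\eta'}\Big)^p\le h\Big(\frac{Cp}{\theta\eta'}\Big)^2e^{2-p}.$$
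The factor $h$ allows a union bound over the same steps, uniformly in $\alpha$.

Finally, apply Lemma 4 to (20) with $\vartheta=1$. For large $N$, with probability at least $1-e^{-p/4}$, two bounds hold throughout this period. First, $\|z^i_t-\hat z^i_t\|\le3\eta'$. Second, $h\sum Y_t\le C\eta'$ over every window of at most $1/h$ steps.

On this event, (13) and (18) bound the left side of (5) by
$$\eta/4+C\eta'+\sup\big\{\|f(z)-f(z')\|:z,z'\in[-2,2]^d,\ \|z-z'\|\le3\eta'\big\}.$$
By uniform continuity, this is at most $\eta$ for small $\eta'$. Decreasing $c$ once more gives the theorem. $\square$
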